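# Trustworthy Non-investors as Catalysts: Sharp Fines for the Spread of Trust in Replicator Dynamics with Migration

Claude

*Autonomous unpublished manuscript*

**Abstract**—A fine on untrustworthy agents can make trust stable while leaving the absence of trust stable too. We ask which state advances when the two meet in space. We add migration to the replicator equations of the four-strategy trust game on a regular graph. In every dimension, we find the critical fine above which a large enough trusting region spreads whenever the trustworthy shares of investors and of non-investors are bounded away from zero. Under diffusion, it is the smaller of two explicit numbers. One is the classical balance point of a two-strategy front. The other is due to agents who are trustworthy but never invest. Above it, any fixed positive share of them makes trust advance, even if it would otherwise retreat or, on a lattice, stay pinned. We prove this mechanism for a class of matrix games with a neutral outside option. Under diffusion and imitation updating, a graph of degree $k$ raises the critical fine exactly when the return on investment is below $(k+1)/(k+5)$.

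**Index Terms**—Evolutionary dynamics, trust game, institutional incentives, reaction–diffusion, weak dominance.

## I. Introduction

Prosocial behaviour that is established in one place need not be able to spread to another. Lim and Capraro [1] studied how an institutional fine and a regular network combine to stabilise trust. Their agents either invest ($I$) or not ($N$), and are either trustworthy ($T$) or not ($U$). They found that the network usually lowers the fine that makes $IT$ stable. Over a wide range of fines, however, some mixtures of $NT$ and $NU$ are stable as well, and they appeal to random drift to leave these states. This suggests a deterministic question: which fine lets a trusting region take over such a population?

Travelling waves are a standard way to select between stable states [2]–[4]. With two strategies, the direction of a front is given by the sign of an integral. With three, there can be many waves [5], an extra competitor can disrupt a bistable front [6], and the Lyapunov method of Durrett [7] does not cover bistable games. The spatial trust game has also been simulated [8], [9]. Without migration, a weakly dominated strategy can survive because the opponents that expose it die out [10].

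We show that a trusting region removes this last obstacle. It keeps sending out investors. If the fine is high enough for $NT$ to outperform $NU$ against them, the surroundings become safe to invest in. This yields thresholds for the spread of trust in $\mathbb R^d$ and, uniformly in the migration rate, in $\mathbb Z^d$. They are sharp apart from possibly the threshold value itself. We also obtain a lower bound on the speed in $\mathbb R^d$ that is nearly linear in the excess fine.

The closest mechanism that we know occurs in Murray's model of the Belousov–Zhabotinsky reaction, where a front consumes an inert inhibitor. Kanel proved that its bistable planar front has positive speed (see [11, Prop. 10]). That system has two components and is order preserving. We know of no such order for the trust game, and use an interpolation inequality in its place.

## II. Model: The Trust Game with Migration

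### A. Incentives and Networked Structure

We number the strategies $IT,IU,NT,NU$ from 1 to 4. With return $0<r<1$ and fine $p\ge0$, the payoff matrix of [1] is

$$
[a_{ij}]=\begin{pmatrix}2r&r-1&r&-1\\ r+1-p&-p&r&-1\\ r&r&0&0\\ 1-p&1-p&0&0\end{pmatrix}.\tag{1}
$$

We omit the uniform tax, which does not affect the dynamics. The pair approximation [12] replaces this matrix by

$$
c_{ij}=a_{ij}+\alpha(a_{ii}-a_{jj})+\beta(a_{ij}-a_{ji}).\tag{2}
$$

Imitation updating on a graph of degree $k\ge3$, as used in [1], has $\alpha=1/(k-2)$ and $\beta=3/((k+3)(k-2))$. We allow any $\alpha\ge0$ and $\beta>0$, and also the well-mixed case $\alpha=\beta=0$.

### B. Evolutionary Game Dynamics in Space

Let $x_i(\xi,t)$ be the frequency of strategy $i$ at location $\xi$. Put $\pi_i=\sum_jc_{ij}x_j$ and $\bar\pi=\sum_ix_i\pi_i$. We study

$$
\mathcal Px_i=x_i(\pi_i-\bar\pi),\qquad \mathcal P=\partial_t-\mathcal L,\tag{3}
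$$

in two settings, for any $d\ge1$:

- On $\mathbb R^d$, $\mathcal L=\Delta$.
- On a lattice $\mathbb Z^d$ of communities, $\mathcal L\varphi(\xi)=m\sum_{|y|=1}(\varphi(\xi+y)-\varphi(\xi))$, with migration rate $m>0$.

For suitable $\alpha,\beta>0$, the first equation also arises as a weak-selection limit of agent-based lattice games in $d\ge3$ [7]. All our results concern the deterministic system (3).

Initial states are measurable and take values in the simplex. Solutions remain in the simplex and are classical for $t>0$. We write $B_R$ for the closed ball of radius $R$ about the origin.

An initial state is *$\theta$-honest* if $x_1\ge\theta(x_1+x_2)$ and $x_3\ge\theta(x_3+x_4)$ everywhere. We call trust *contagious* if for every $\theta\in(0,1)$ there are $R,v>0$ such that each $\theta$-honest initial state with $x_1=1$ on $B_R$ satisfies

$$
\inf_{|\xi|\le vt}x_1(\xi,t)\to1\qquad(t\to\infty).\tag{4}
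$$

### C. Payoff Differences

Three fines will matter:

$$
p_0=\frac{1+2\beta-r}{1+\beta},\qquad p_w=2-2r\,\frac{1+2\alpha}{1+2\beta},\qquad p_4=\frac{1+2\beta-2\alpha r}{\beta}.
$$

In the well-mixed case $p_4=\infty$. As in [1], $p_4$ is the fine above which rare $IT$ invades $NU$. Put

$$
D=2r+p,\qquad \delta=(1+\beta)(p-p_0),\qquad q=1+2\beta-2\alpha r-\beta p,
$$

$$
\mu=D/2-q=(1+2\beta)(p-p_w)/2 .
$$

Then $q$ has the sign of $p_4-p$. Let $u=x_1+x_2$ be the frequency of investors. From (1) and (2),

$$
\pi_3-\pi_4=\delta u,\qquad \pi_1-\pi_2=\alpha D+\delta u,\qquad \pi_1-\pi_3=(1+2\alpha)r-(D-\delta)(x_2+x_4).\tag{5}
$$

Substituting into $\mathcal Pu=\sum_{i\le2<j}x_ix_j(\pi_i-\pi_j)$ gives

$$
\mathcal Pu=u(1-u)(Du-q)+ux_3\big(D(1-u)-\delta\big)-D(\alpha+u)(1-u)x_2.\tag{6}
$$

## III. Spreading and Failure

**Theorem 1.**

(a) *On $\mathbb R^d$, trust is contagious if $p>\min\{p_0,p_w\}$. It is not contagious if $p\le p_0$ and $p<p_w$. In that case there is $\theta_0>0$ such that $\sup_\xi u\to0$ exponentially whenever, initially, $u$ has bounded support and $x_3\le\theta_0(x_3+x_4)$.*

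(b) *On $\mathbb Z^d$, trust is contagious for every $m>0$ if $p>\min\{p_0,p_4\}$. It is not contagious for small $m$ if $p\le p_0$ and $p<p_4$. In that case there are $\theta_0,m_0>0$ such that $u\le1/2$ outside its initial support at all times, whenever $m\le m_0$ and initially $x_3\le\theta_0(x_3+x_4)$.*

(c) *If $NT$ is initially absent, the extinction in (a) holds for all $p<p_w$, and the confinement in (b) holds for all $p<p_4$.*

Part (c) is the classical behaviour of bistable fronts [2], [13]. The main point is that any positive share of $NT$ caps both thresholds at $p_0$.

### A. Basic Estimates

This subsection applies to (3) with any payoff matrix. We use the Feynman–Kac approach to fronts [14]. Let $Z$ be the process with generator $\mathcal L$, started at 0. If $\mathcal P\varphi=V\varphi$ with $\varphi$ and $V$ bounded, and $\tau\le t$ is a stopping time, then

$$
\varphi(\xi,t)=\mathbb E\Big[\varphi(\xi+Z_\tau,t-\tau)\exp\int_0^\tau V(\xi+Z_s,t-s)\,ds\Big].\tag{7}
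$$

In particular, if $x_j\le Mx_i$ everywhere at time $t_0$, and $\pi_i-\pi_j\ge\kappa\ge0$ everywhere afterwards, then

$$
x_j\le Me^{-\kappa(t-t_0)}x_i\qquad(t\ge t_0).\tag{8}
$$

Let $K$ bound all $|\pi_i-\bar\pi|$. Then $\mathcal P(1-x_1)\le K(1-x_1)$. Hence, if initially $x_1=1$ on $B_R$,

$$
1-x_1(\xi,t)\le e^{Kt}\Pr(|\xi+Z_t|>R).\tag{9}
$$

Write $\mathbf e_\xi=\xi/|\xi|$, with $\mathbf e_0$ any unit vector. For $L\ge1$ and $\rho\ge L+L^2$,

$$
|\xi|\le\rho+b,\quad |y|\le L,\quad \mathbf e_\xi\cdot y\le-b-1\quad\Longrightarrow\quad|\xi+y|\le\rho.\tag{10}
$$

This is clear if $|\xi|\le\rho-L$. Otherwise $|\xi|\ge L^2$, and it follows from $|\xi+y|\le|\xi|+\mathbf e_\xi\cdot y+|y|^2/(2|\xi|)$.

**Lemma.** *For each $a>0$ there are $T,L\ge1$ with the following property. Let $\mathcal P\varphi=V\varphi$, with $\varphi\ge0$ and $V$ bounded. Let $h>0$, $\rho\ge L+L^2$, $t\ge T$ and $|\xi|\le\rho+1$. Suppose that $\varphi(\cdot,t-T)\ge h$ on $B_\rho$, and that $V\ge a$ wherever $\varphi<4h$ in the cylinder $Q=(\xi+B_L)\times[t-T,t]$. Then $\varphi(\xi,t)\ge h$.*

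*Proof.* By the central limit theorem, choose $T$ such that $e^{aT}\ge4$ and $\Pr(\mathbf e\cdot Z_T\le-2)\ge1/3$ for all unit vectors $\mathbf e$. For large $L$, the event

$$
\Gamma=\Big\{\mathbf e_\xi\cdot Z_T\le-2,\ \sup_{s\le T}|Z_s|\le L\Big\}
$$

has probability at least $1/4$. On $\Gamma$ the backward path stays in $Q$, and it ends in $B_\rho$ by (10). Stop it when it first meets $\{\varphi\ge4h\}$, or at time $T$ if it has not done so. In either case the quantity inside the expectation in (7) is at least $4h$ on $\Gamma$. ∎

### B. Fines Above $p_0$

We prove a more general statement. Split the strategies of a finite game $[c_{ij}]$ into an active set $I$ and an inactive set $N$. Fix $0\in N$ and $1\in G\subseteq I$. Call the strategies in $G\cup\{0\}$ *good* and the others *bad*. Assume:

- **(H1)** $c_{jl}=0$ for all $j,l\in N$.
- **(H2)** Each bad $j$ has a partner $j'$, with $j'=0$ if $j\in N$ and $j'\in G$ if $j\in I$. It satisfies $c_{j'l}\ge c_{jl}$ for all $l$, strictly for $l\in I$.
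- **(H3)** $c_{i0}>0$ for all $i\in G$, and strategy 1 is strictly dominant in the game restricted to the good strategies.

**Theorem 2.** *Assume (H1)–(H3), on $\mathbb R^d$ or on $\mathbb Z^d$ with any $m>0$. For every $M\ge1$ there are $R,v>0$ such that (4) holds whenever, initially, $x_1=1$ on $B_R$ and $x_j\le Mx_{j'}$ everywhere for all bad $j$.*

There is no restriction on how much strategy 1 loses against bad strategies, so risk dominance plays no role.

*Proof.* Let $u$, $w$ and $z$ be the total frequencies of $I$, $G$ and $N\setminus\{0\}$.

*1) Exposure removes the bad inactive strategies.* By (H2), there is $\kappa>0$ with $\pi_{j'}-\pi_j\ge\kappa u$ for all bad $j$. By (8), the inequalities $x_j\le Mx_{j'}$ persist, so $u\le(1+M|I|)w$.

By (H1), we can enlarge $K$ so that $K\ge\kappa$ and $|\pi_j-\bar\pi|\le Ku$ for $j\in N$. Put $V=\pi_0-\bar\pi$ and $\gamma=\kappa/(K+1)$. For bad $j\in N$,

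$$
\pi_j-\bar\pi\le V-\kappa u\le(1-\gamma)V-\gamma u .
$$

Apply (7) with $\tau=t$, using $x_j\le Mx_0^{1-\gamma}$ at time 0. With all integrals taken along the backward path, Hölder's inequality gives

$$
x_j(\xi,t)\le M\,\mathbb E\Big[\big(x_0(\xi+Z_t,0)e^{\int V}\big)^{1-\gamma}\big(e^{-\int u}\big)^{\gamma}\Big]\le M\,x_0(\xi,t)^{1-\gamma}\big(\mathbb E\,e^{-\int u}\big)^\gamma .
$$

Since $x_0\le1$,

$$
z(\xi,t)\le M|N|\Big(\mathbb E\exp\Big[-\int_0^tu(\xi+Z_s,t-s)\,ds\Big]\Big)^{\gamma}.\tag{11}
$$

The growth rate $V$, whose sign is unknown, has disappeared. A lower bound on $u$ now gives an upper bound on $z$.

*2) The good active strategies persist on a growing ball.* If $w$ and $z$ are small, the state is near the vertex $x_0=1$. So by (H3) there are $a>0$ and $h\in(0,1/8)$ such that $\pi_i-\bar\pi\ge a$ for all $i\in G$ whenever $w<4h$ and $z\le h$. Take $T,L$ from the Lemma.

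Let $J_{\mathbf e}$ be the length of the set $\{s\in[T,T_2]:\mathbf e\cdot Z_s\le-L-2\}$. As $T_2\to\infty$, Donsker's theorem shows that $J_{\mathbf e}/T_2$ converges to the arcsine law along any convergent sequence of unit vectors. This law has no atom at 0. We can therefore choose $T_2>T$, and then $L_2\ge L$, such that for all $\mathbf e$,

$$
\mathbb E\,e^{-hJ_{\mathbf e}}+\Pr\Big(\sup_{s\le T_2}|Z_s|>L_2\Big)\le\Big(\frac h{M|N|}\Big)^{1/\gamma}.\tag{12}
$$

Put $v_1=1/(T+T_2)$ and $\rho=L_2+L_2^2$. We claim that, for large $R$ and all $t\ge0$,

$$
w(\cdot,t)\ge h\quad\text{on }B_{\rho+v_1t}.\tag{13}
$$

For $t\le T+T_2$ this follows from (9). Let $t>T+T_2$, and suppose that (13) holds on $[0,t-T]$. Fix $|\xi|\le\rho+v_1t$ and a point $(\xi',t')$ of its cylinder $Q$.

For $s\in[T,T_2]$, the time $t'-s$ lies in $[t-T-T_2,\,t-T]$. Hence $u(\cdot,t'-s)\ge h$ on $B_{\rho'}$, where $\rho'=\rho+v_1t-1\ge\rho$. Also $|\xi'|\le\rho'+L+1$. By (10), the point $\xi'+Z_s$ lies in $B_{\rho'}$ whenever $|Z_s|\le L_2$ and $\mathbf e_{\xi'}\cdot Z_s\le-L-2$.

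Thus (11) and (12) give $z\le h$ throughout $Q$. Since $v_1T\le1$, the Lemma applies to $w$ with radius $\rho+v_1(t-T)$, and gives $w(\xi,t)\ge h$. Induction in steps of $T$ proves (13).

*3) Strategy 1 takes over.* Take $t_n\to\infty$ and $|\xi_n|\le v_1t_n/2$. A subsequence of the translates $x(\xi_n+\cdot,t_n+\cdot)$ converges locally uniformly to a solution defined for all real times. This follows from parabolic estimates on $\mathbb R^d$ and from bounded time derivatives on $\mathbb Z^d$.

The limit has $u\ge h$ and $x_j\le Mx_{j'}$ everywhere. Letting $t_0\to-\infty$ in (8) shows that it contains no bad strategy. So the bad frequencies tend to zero uniformly on $B_{v_1t/2}$.

By (H3), there is $a'>0$ with $\pi_1-\bar\pi\ge4a'(1-x_1)$ on the face of good strategies. For large $t$, therefore, $\pi_1-\bar\pi\ge a'$ on $B_{v_1t/2}$ wherever $x_1<1/2$. Take $T',L'$ from the Lemma for $a'$, and put

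$$
\rho_2=L'+L'^2,\qquad v_2=\min\{v_1/4,\,1/T'\}.
$$

Fix a large $t_1$. By (7), $x_1$ is positive, so $x_1\ge h'$ on $B_{\rho_2+1}\times[t_1,t_1+T']$ for some $h'\in(0,1/8)$. Repeated use of the Lemma gives $x_1\ge h'$ on $B_{\rho_2+v_2(t-t_1)}$ for all $t\ge t_1$. All cylinders used lie in $\{|\xi|\le v_1t/2\}$ because $t_1$ is large.

Finally, take a limit of translates with $|\xi_n|\le v_2t_n/2$. It satisfies $\mathcal P(1-x_1)\le-4a'h'(1-x_1)$ for all real times, so $x_1\equiv1$. This proves (4) with $v=v_2/2$. ∎

For the trust game, take $I=\{IT,IU\}$ and $G=\{IT\}$, with $NT$ as strategy 0 and $M=1/\theta$. If $\delta>0$, then (H1)–(H3) follow from (2) and (5). This proves contagion for $p>p_0$ in both settings.

The same fine works when investment and cheating are graded. Let a strategy be a pair $(y,f)$ from a finite product grid in $[0,1]^2$ that contains the corners. Here $y$ is the stake and $f$ the degree of cheating. Extend (1) by

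$$
a_{(y,f),(y',f')}=y\big(r-(1+r)f'\big)+y'\big(r+(1-r-p)f\big).
$$

After the transformation (2), the advantage of $(y,0)$ over $(y,f)$ against a stake $y'$ is $f(\alpha Dy+\delta y')$. Among strategies with $f=0$, payoffs increase in the stake with slope $(1+2\alpha)r$. So for $p>p_0$, Theorem 2 applies with $(y,0)$ as the partner of $(y,f)$, and it gives the spread of $(1,0)$.

### C. Fines up to $p_0$

We now complete the proof of Theorem 1. Here $\delta\le0$, and (6) reduces the problem to scalar comparisons.

*1) Spreading.* Suppose that $\mu>0$. This holds if $p>p_w$, and also if $p>p_4$. By (5),

$$
\pi_1-\pi_2\ge\alpha D+\delta=\mu+(\alpha+\tfrac12)p\ge\mu .
$$

For a $\theta$-honest initial state, (8) gives $x_2\le\theta^{-1}e^{-\mu t}u$. The middle term of (6) is nonnegative, so

$$
\mathcal Pu\ge u(1-u)\big(Du-q-D(1+\alpha)\theta^{-1}e^{-\mu t}\big).\tag{14}
$$

On $\mathbb R^d$, choose $b\in(0,1/2)$ with $Db>q$. After a time $t_0=t_0(\theta)>0$, $u$ is a supersolution of $\mathcal PU=DU(1-U)(U-b)$. We use a theorem of Aronson and Weinberger [15, Sec. 6]: for $0<b<1/2$ there are $R_0,v>0$ such that any solution with $0\le U\le1$, and with $U\ge3/4$ on $B_{R_0}$ initially, tends to 1 uniformly on $B_{vt}$. By (9), $u(\cdot,t_0)\ge3/4$ on $B_{R_0}$ if $R$ is large. As $x_2\to0$ uniformly, (4) follows.

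On $\mathbb Z^d$, let $p>p_4$, so that $q<0$. Then (14) gives $\mathcal Pu\ge\frac12|q|u(1-u)$ for large $t$. The Lemma and the limit argument in part 3 of Section III-B, applied to $u$, give (4).

*2) An upper bound.* Since $\pi_4\ge\pi_3$, the inequality $x_3\le\theta_0(1-u)$ persists by (8). Then (6) gives

$$
\mathcal Pu\le u(1-u)(Du-q'),\qquad q'=q-\theta_0(D-\delta).\tag{15}
$$

If $x_3\equiv0$, then (15) holds with $q'=q$ for either sign of $\delta$. The next two arguments therefore prove (c) as well.

*3) Extinction on $\mathbb R^d$.* Let $p<p_w$. For small $\theta_0$ we have $\nu=q'-D/2>0$. With $\lambda=\sqrt{D/2}$, each function

$$
U_{\mathbf e}(\xi,t)=\big(1+\exp[\lambda(\mathbf e\cdot\xi-R')+\nu t]\big)^{-1}
$$

satisfies (15) with equality. At time 1, $u$ is continuous. By (7), it is less than 1 everywhere and has a Gaussian tail. So for large $R'$ we have $u(\cdot,1)\le U_{\mathbf e}(\cdot,1)$ for every unit vector $\mathbf e$. Comparison, with $\mathbf e=\mathbf e_\xi$, gives $u(\xi,t)\le e^{\lambda R'-\nu t}$ for $t\ge1$.

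*4) Confinement on $\mathbb Z^d$.* Let $p<p_4$. For small $\theta_0$ we have $q'>0$. Put $\bar u=\min\{1/2,\,q'/(2D)\}$. The right side of (15) at $\bar u$ is at most $-q'\bar u/4$. Suppose that $2dm\le q'\bar u/4$. Then the function equal to 1 on the initial support of $u$, and to $\bar u$ elsewhere, is a stationary supersolution.

A ball of $IT$ surrounded by the state $(0,0,\theta_0,1-\theta_0)$ is $\theta_0$-honest. In parts 3 and 4 it fails to spread whatever its radius, so trust is not contagious. ∎

### D. Speed Near $p_0$

The exponent in (11) is of order $\delta$, so the proof of Theorem 2 gives a very poor speed when $p$ is close to $p_0$. A different comparison gives a nearly linear one.

**Theorem 3.** *On $\mathbb R^d$, fix $r,\alpha,\beta$ and $\theta$, and put $\ell=\delta/\sqrt{\log(1/\delta)}$. There is $C$ such that, for $0<\delta<1/C$, every $\theta$-honest initial state with $x_1=1$ on $B_{C/\ell}$ satisfies (4) with $v=\ell/C$.*

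*Proof.* The constants $K,a,h,T,L$ of Section III-B can be chosen uniformly for small $\delta$. We replace (11) by a sharper bound on $z=x_4$.

*1) A supersolution.* Put $n=1-u$ and $\kappa=\theta\delta$. We may assume that $n>0$ for $t>0$, since otherwise $x_4\equiv0$ and no bound is needed. Write $\mathcal Pn=gn$, where $|g|\le Ku$. Since $x_3\ge\theta n$ persists, (5) gives

$$
\mathcal Px_4=(g-\delta ux_3/n)x_4\le(g-\kappa u)x_4 .
$$

Now set $\gamma=\kappa/(4K)$ and $\Lambda=\log(1+\gamma^{-2})$. For small $\delta$ we have $2\gamma<1$ and $1\le\Lambda\le1/\gamma$. Define

$$
\omega(n)=\gamma+\frac\gamma\Lambda\log\frac{1+\gamma^2}{1-n+\gamma^2},\qquad \Phi(n)=n\exp\int_n^1\frac{\omega(y)}y\,dy .
$$

Then $\gamma\le\omega\le2\gamma$ and $n\le\Phi\le n^{1-2\gamma}$. Moreover

$$
n\Phi'=(1-\omega)\Phi,\qquad n^2\Phi''=-\big(\omega(1-\omega)+n\omega'\big)\Phi<0 .
$$

It follows that

$$
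\frac{\Phi'^2}{\Phi|\Phi''|}\le\frac1{\omega+n\omega'}\le\frac{\Lambda(u+\gamma^2)}{\gamma}\le1+\frac{\Lambda u}\gamma.\tag{16}
$$

For a positive function $H(\xi,t)$, put $\psi=\sqrt H$ and $Y=\psi\,\Phi(n)$. Then

$$
\mathcal PY=\Phi\,\mathcal P\psi+(1-\omega)gY+\psi|\Phi''||\nabla n|^2-2\Phi'\nabla\psi\cdot\nabla n .
$$

Complete the square in $\nabla n$ and apply (16). Using $\omega|g|\le\kappa u/2$ and $\mathcal P\psi/\psi-|\nabla\log\psi|^2=\mathcal PH/(2H)$, we obtain

$$
\frac{\mathcal PY}Y\ge g-\frac{\kappa u}2+\frac{\mathcal PH}{2H}-\frac{\Lambda u}{4\gamma}|\nabla\log H|^2 .
$$

Hence $\mathcal PY\ge(g-\kappa u)Y$ as long as

$$
\mathcal PH\ge-\tfrac12\kappa uH,\qquad|\nabla\log H|^2\le\gamma\kappa/\Lambda.\tag{17}
$$

By the linear maximum principle, the inequality $x_4\le Y$ persists while (17) holds.

*2) A moving barrier.* Let $v_1=\ell/C_1$ with $C_1$ a large constant. Put $\rho=1+d/v_1$ and $R=\rho+1/v_1$. Take $H=\eta(|\xi|-\rho-v_1t)$, where $\eta=h^2/2$ on $(-\infty,-1]$ and

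$$
\eta'(s)=4v_1(s+1)\ \text{ on }[-1,0],\qquad\eta'(s)=4v_1e^{-2v_1s}\ \text{ on }[0,\infty).
$$

Since $\eta\ge1$ on $[1/v_1,\infty)$, we have $x_4\le Y$ initially. For large $C_1$ we also have $\eta\le h^2$ on $(-\infty,L+1]$.

The second condition in (17) holds for large $C_1$, because $|\nabla\log H|\le8v_1/h^2$ and $\gamma\kappa/\Lambda$ is of order $\ell^2$. For the first, note that $\mathcal PH\ge-\eta''-2v_1\eta'$. The right side is zero outside $[-1,0]$ and at least $-8v_1$ inside. So, for large $C_1$, the first condition holds at any time $t'$ at which

$$
u(\cdot,t')\ge he^{-KT}/4\quad\text{on }B_{\rho+v_1t'}.\tag{18}
$$

*3) Induction.* We prove (13) with these values of $\rho$ and $v_1$. We may assume that $v_1T\le1$ and $\rho\ge L+L^2$. On $[0,T]$, (13) follows from (9).

Let $t>T$, and suppose that (13) holds on $[0,\max\{T,t-T\}]$. Then (18) holds for every $t'\le t$. This is immediate for $t'\le T$. For $t'>T$ it follows from (7) with $\tau=T$, restricted to the event $\Gamma$.

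Consequently $x_4\le Y\le h$ wherever $t'\le t$ and $|\xi'|\le\rho+v_1t'+L+1$. This region contains the cylinders needed in the Lemma, which gives (13) at time $t$. Part 3 of Section III-B now yields (4) with $v=v_1/8$ for small $\delta$. Choosing $C$ large in terms of $C_1$ and $d$ completes the proof. ∎

## IV. Interference and Synergy

If communities are well mixed, Theorem 1 gives the threshold $1-r$ in both settings. This is also the benchmark used in [1]. With imitation on a graph of degree $k$,

$$
p_0=1-r+\frac{3(1+r)}{k^2+k-3},\qquad p_w=2-\frac{2(k+3)r}{k+1},\qquad p_4=\frac{k(k+1)-2(k+3)r}3 .
$$

In [1], $p_0$ appears only as a degenerate value at which two faces carry lines of equilibria. With migration it becomes a threshold, and it always exceeds $1-r$.

On $\mathbb R^d$, the network therefore lowers the critical fine exactly when $p_w<1-r$, that is, when

$$
r>\frac{k+1}{k+5}.
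$$

It raises the critical fine for every smaller $r$. Interference thus covers at least half of the range of $r$, and almost all of it for large $k$, although its size is $O(k^{-2})$. By comparison, the eigenvalues at $IT$ in [1] give interference only for $r<3/(k^2+3k-3)$.

On $\mathbb Z^d$ with $k\ge4$, we have $q=(1-2\alpha)r+p_0>0$ at $p=p_0$, so $p_0<p_4$. Trust is then contagious at every migration rate if and only if $p>p_0$. By this criterion there is no synergy at all.

For the example $r=0.6$, $k=10$ of [1], the fines are as follows.

| Requirement | Critical fine |
|---|---|
| Local stability of $IT$ | 0.267 |
| Contagion with well-mixed communities | 0.400 |
| Contagion with the network, on $\mathbb R^d$ or on $\mathbb Z^d$ for all $m$ | 0.445 |

If $NT$ is absent in this example, every bounded trusting region in $\mathbb R^d$ dies out for $p<p_w\approx0.582$. On a lattice with slow enough migration, it stays confined for any given $p<p_4\approx31.5$.

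In summary, the fine that spreads trust can be set by agents who never invest, and a network that helps to stabilise trust can hinder its spread. We have not decided the boundary cases $p=p_w\le p_0$ on $\mathbb R^d$ and $p=p_4\le p_0$ on $\mathbb Z^d$, and we have no upper bound matching Theorem 3. Finite populations, in which a rare catalyst can be lost by chance, remain for future work.
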